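# Low-Rank Martingale Duals of the Nested Distance and the Nested Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duals of the nested distance and of the nested Sinkhorn divergence are optimization problems over martingales. For trees with $n$ leaves such a martingale is an $n\times n$ matrix, whereas the Wasserstein dual needs only rank two. We study what is lost when the rank is restricted, for order one and distances bounded by one.

We construct real-valued trees with the same law and nested $\ell^1$-distance at least $1/8$, for which unregularized duals of rank $o(\sqrt n)$ have value $o(1)$. The exponent $1/2$ is sharp: for all trees of height $T$, rank $O(T^7\varepsilon^{-4}\sqrt n\log n)$ recovers the nested distance up to a factor $O(\log(2/\varepsilon))$ and an additive error $\varepsilon$. For fixed height and regularization parameter, a rank independent of $n$ recovers one third of the nested Sinkhorn divergence (normalized by relative entropy), up to $\varepsilon$. For general distances and a sufficiently large parameter, every larger fraction requires rank proportional to $n$.

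**Classification:** 90C08, 90C15, 60G42, 15A03

## 1 Introduction

The Wasserstein distance of two measures with $n$ atoms is certified by two vectors, the Kantorovich potentials. The same holds for its entropic relaxation, and Sinkhorn's algorithm only updates these two vectors, cf. Cuturi [4].

The nested distance of Pflug and Pichler [14] compares stochastic processes together with their filtrations. Pichler and Weinhardt [15] and Qu and Tran [16] regularize it by entropy, and [15, Theorem 4.6] identifies the dual of the resulting nested Sinkhorn divergence. The two potentials are replaced by a martingale, which is a sum of products $\beta(\xi)\,\gamma(\tilde\xi)$ of functions of the two paths. Backhoff-Veraguas et al. [3], Eckstein and Pammer [5] and Kršek and Pammer [8] give duality theorems in more general settings.

The number of products needed is the rank of the martingale. A martingale of rank $J$ is stored in $2nJ$ numbers instead of $n^2$, and one ordinary Sinkhorn computation turns it into a lower bound. Building on Acciaio et al. [1], Xu et al. [19] truncate the dual of the one-sided, causal problem in this way and leave the analysis of the truncation open. Engström and Källblad [6] obtain separable duals for a relaxed problem with sparse structure, and Hou and Toh [7] certify the nested distance while skipping many pairs of nodes. For general trees we know of no earlier estimate of the necessary rank other than the trivial bound $n$.

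This paper addresses how far the duality theorem of [15] can be improved in this respect. We consider order one and distances bounded by one. The main result is a threshold at rank $\sqrt n$. Below it, the dual can miss the filtration entirely: we give two trees with the same law, branching of order $\sqrt n$ and nested $\ell^1$-distance at least $1/8$, for which all unregularized duals of rank $o(\sqrt n)$ have value $o(1)$. Once the rank exceeds $\sqrt n$ by a factor polynomial in the height and in $\log n$, this cannot happen for any pair of trees.

The second result concerns a fixed regularization parameter and a fixed height. A rank independent of the number of leaves then recovers one third of the divergence, up to a prescribed additive error. Among general distances, and for a large parameter, no larger fraction is possible with rank $o(n)$.

Several tools are borrowed. We count sign patterns by Warren's theorem [18] as Alon et al. [2] do. The two examples are in the spirit of the lower bounds for dimension reduction of Lee et al. [9] and of Matoušek [12], respectively. Random projection converts the factorization norm into rank, cf. Lee and Shraibman [10]. That composing kernels turns weak estimates into strong ones is familiar from graph limits, cf. Lovász [11], and our splitting at $\sqrt n$ neighbors resembles that of Thorup and Zwick [17].

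**Outline of the paper.** Section 2 fixes the notation and introduces duals of bounded rank. Section 3 constructs the two examples. Section 4 proves the corresponding upper bounds for the rank, and Section 5 concludes.

## 2 Preliminaries

Throughout, $C$ denotes absolute constants and $C_q$ constants depending only on $q$. Their values may change from line to line.

### 2.1 Trees and the nested distance

Let $\mathbb P$ and $\tilde{\mathbb P}$ be trees of height $T\ge1$ with at most $n$ leaves each, $n\ge2$. Their nodes at stage $t$ form the sets $\mathcal N_t$ and $\tilde{\mathcal N}_t$, which generate the filtrations $\mathcal F_t$ and $\tilde{\mathcal F}_t$. The disjoint union of these sets is $S_t$.

A node $z$ has probability $p(z)>0$ in its own tree. Its predecessor at stage $t$ is $z_t$, and $p(z\mid z_t):=p(z)/p(z_t)$. The leaves represent paths in a metric space, so they carry a pseudometric $d$ on $S_T$. We assume that $d\le1$.

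Let $\Pi$ be the set of all transport plans between the leaf measures $P$ and $\tilde P$. We write $\mathbb E$ for the expectation under $P\otimes\tilde P$. For nodes $x$ and $y$ at arbitrary stages, $\pi(x,y)$ is the mass of the pairs of leaves below them. A plan is *bicausal* if
$$\pi(x,y)=p(x\mid x_t)\,\pi(x_t,y),\qquad x\in\mathcal N_s,\ y\in\tilde{\mathcal N}_t,\ t<s, \tag{2.1}$$
and the same holds with the trees interchanged.

The relative entropy $I(\pi):=D_{KL}(\pi\mid P\otimes\tilde P)$ satisfies $0\le I(\pi)\le\log n$ and Gibbs' inequality
$$\mathbb E_\pi F\le I(\pi)+\log\mathbb E\,e^F. \tag{2.2}$$

**Definition 2.1 (Nested Sinkhorn divergence).** For $\lambda\in(0,\infty]$ set
$$\boldsymbol d_\lambda:=\min\Big\{\mathbb E_\pi d+\tfrac1\lambda I(\pi):\ \pi\in\Pi\text{ bicausal}\Big\}.$$
The *nested distance* is $\boldsymbol d:=\boldsymbol d_\infty$.

The divergence $\boldsymbol{de}_S$ of [15] equals $\boldsymbol d_\lambda-\frac1\lambda\big(H(P)+H(\tilde P)\big)$, where $H$ is the Shannon entropy. Our normalization gives $0\le\boldsymbol d\le\boldsymbol d_\lambda\le1$.

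### 2.2 Nested computation and duality

We recall the duality for a single stage, cf. [13]. For every cost matrix $c$ there are potentials $f(x)$ and $g(y)$ with
$$\min_{\pi\in\Pi}\ \mathbb E_\pi c+\tfrac1\lambda I(\pi)=\mathbb E(f+g),\qquad
\begin{cases}\mathbb E\,e^{\lambda(f+g-c)}=1&\text{if }\lambda<\infty,\\ f+g\le c&\text{if }\lambda=\infty.\end{cases} \tag{2.3}$$
Each potential can be chosen as the (soft) $c$-transform of the other. If $0\le c\le1$, both then have oscillation at most $1$.

Let $\operatorname{proj}_t$ be the conditional expectation given $\mathcal F_t$ in the first variable, and $\widetilde{\operatorname{proj}}_t$ that given $\tilde{\mathcal F}_t$ in the second. They multiply a matrix from the left and from the right, respectively. Following [14, 15], let $\mathcal M$ be the space of all matrices
$$M=\sum_{t=1}^T(\beta_t+\gamma_t)$$
on $\mathcal N_T\times\tilde{\mathcal N}_T$ such that

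- $\beta_t$ is $\mathcal F_t\otimes\tilde{\mathcal F}_{t-1}$-measurable and $\operatorname{proj}_{t-1}\beta_t=0$,
- $\gamma_t$ is $\mathcal F_{t-1}\otimes\tilde{\mathcal F}_t$-measurable and $\widetilde{\operatorname{proj}}_{t-1}\gamma_t=0$.

Under every bicausal plan the partial sums form a martingale with mean zero. The space $\mathcal M$ contains all centered functions of a single leaf.

The divergence is computed recursively, cf. [14] and [15, Theorem 4.1]. Set $V_T:=d$. For $u,v\in S_{t-1}$ let $V_{t-1}(u,v)$ be the value of (2.3) for the marginals $p(\cdot\mid u)$, $p(\cdot\mid v)$ and the cost $V_t$. Then $0\le V_t\le1$, and the value at the two roots is $\boldsymbol d_\lambda$. For $\lambda=\infty$ each $V_t$ is a Wasserstein distance and hence a pseudometric on $S_t$.

Centering the potentials of these problems gives functions $\beta_t^*$ and $\gamma_t^*$, bounded by $1$ in absolute value, with
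$$\begin{aligned}
&\mathbb E\big(e^{\lambda(V_{t-1}+\beta^*_t+\gamma^*_t-V_t)}\,\big|\,\mathcal F_{t-1}\otimes\tilde{\mathcal F}_{t-1}\big)=1&&\text{if }\lambda<\infty,\\
&V_{t-1}+\beta^*_t+\gamma^*_t\le V_t&&\text{if }\lambda=\infty.
\end{aligned}\tag{2.4}$$
Their sum over all stages is denoted by $M^*\in\mathcal M$.

### 2.3 Duals of bounded rank

Every $M\in\mathcal M$ yields the lower bound
$$w_\lambda(M):=\min_{\pi\in\Pi}\ \mathbb E_\pi(d-M)+\tfrac1\lambda I(\pi)\ \le\ \boldsymbol d_\lambda .$$
This is an ordinary Sinkhorn problem. By (2.4) and (2.2) we have $w_\lambda(M^*)=\boldsymbol d_\lambda$.

**Definition 2.2 (Dual of rank $J$).** Set
$$\boldsymbol d_\lambda^{(J)}:=\sup\{w_\lambda(M):\ M\in\mathcal M,\ \operatorname{rank}M\le J\}.$$

These values increase from the ordinary Sinkhorn value at $J=0$ to $\boldsymbol d_\lambda$ at $J=n$. The bounds on $I$ give
$$\boldsymbol d_\infty^{(J)}\le\boldsymbol d_\lambda^{(J)}\le\boldsymbol d_\infty^{(J)}+\frac{\log n}\lambda. \tag{2.5}$$

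**Remark 2.3.** Let $M\in\mathcal M$ have rank at most $J$ and apply (2.3) to $c=d-M$. The matrix $G:=f+g+M$ has rank at most $J+2$, and $G-w_\lambda(M)\in\mathcal M$. It satisfies $\mathbb E\,e^{\lambda(G-d)}=1$, or $G\le d$ if $\lambda=\infty$. Up to normalization, $G$ is a feasible terminal value $M_T$ in [15, Theorem 4.6]. Conversely, (2.2) shows that every such $G$ satisfies $w_\lambda(G-\mathbb EG)\ge\mathbb EG$. Definition 2.2 therefore amounts to restricting the rank in that theorem, up to an additive constant in $J$.

## 3 Lower bounds for the rank

Both examples of this section are built from a random coloring of a square. No bound on the entries of the dual martingale is assumed.

### 3.1 Random colorings

Define $\omega(u):=\sqrt{u\log(e/u)}$ for $0<u\le1$ and $\omega(u):=1$ for $u>1$. This function is nondecreasing, tends to $0$ as $u\to0$, and satisfies $\omega(au)\le\sqrt a\,\omega(u)$ for $a\ge1$. Further, let $\chi(u):=\min\{\max\{u,0\},1\}$ and $[N]:=\{1,\dots,N\}$.

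**Lemma 3.1.** For integers $q,N\ge2$ there is $b\in\mathbb Z_q^{N\times N}$ such that
$$\frac1{N^2}\sum_{j=1}^N\Big|\sum_{k=1}^N\big(q\,\mathbf 1_{\{b_{jk}=a_k\}}-1\big)\,\chi(F_{jk})\Big|\le C_q\,\omega(J/N)$$
for all $a\in\mathbb Z_q^N$, all $J\ge1$ and all real $N\times N$ matrices $F$ of rank at most $J$.

*Proof.* Put $R:=J+1$. If $2R>N$ the claim is trivial, because the left side is at most $q$ and $J>N/4$. Assume that $2R\le N$.

Warren's theorem [18] states that $m\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables attain at most $(4eDm/\ell)^\ell$ sign vectors without zero entries. The entries of a matrix of rank at most $R$ are quadratic polynomials in $2NR$ variables. Such matrices without zero entries thus have at most $(4eN/R)^{2NR}$ different sets $E$ of positive entries.

Draw $b$ uniformly and set $\delta_R^2:=\frac RN\log\frac{4eqN}R$. For fixed $a$ and $E$, Hoeffding's inequality shows that
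$$\Big|\sum_{(j,k)\in E}\big(q\,\mathbf 1_{\{b_{jk}=a_k\}}-1\big)\Big|\le q\,\delta_RN^2 \tag{3.1}$$
fails with probability at most $2e^{-2\delta_R^2N^2}$. Summing over $a$, $E$ and $R$ gives at most $\sum_{R\ge2}2q^{N-2NR}<1$. Hence some $b$ satisfies all inequalities (3.1).

We have $\chi(F_{jk})=\int_0^1\mathbf 1_{\{F_{jk}>s\}}\,ds$. The matrix $(F_{jk}-s)$ has rank at most $R$, and for almost every $s$ it has no zero entry. Integrating (3.1) gives the assertion with the absolute value outside the sum over $j$.

Finally, replacing rows of $F$ by zero does not increase the rank. We may therefore apply this bound separately to the rows with positive and with negative inner sum. ∎

### 3.2 Filtrations which are invisible below the square root

Let $\zeta(k,c)$, $(k,c)\in[N]\times\mathbb Z_q$, be points of a metric space with mutual distances in $[\kappa,1]$. Take $b$ from Lemma 3.1. For $x=(i,u)\in[N]\times\mathbb Z_q$ put $c_x(k):=b_{ik}+u$.

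We define two trees of height three with $n=qN^2$ leaves. All draws are uniform, and the states before stage three are constant.

| | stage 1 | stage 2 | stage 3 | final state |
|---|---|---|---|---|
| $\mathbb P$ | draw $x=(i,u)$ | no branching | draw $k\in[N]$ | $\zeta(k,c_x(k))$ |
| $\tilde{\mathbb P}$ | no branching | draw $y=(j,v)$ | draw $l\in[N]$ | $\zeta(l,c_y(l))$ |

The trees differ only in the stage at which the first draw is revealed.

**Theorem 3.2 (Square root lower bound).** The two processes have the same law, and $\boldsymbol d_\lambda\ge\boldsymbol d\ge\kappa(1-1/q)$. For all $J\ge1$ and $\lambda\in(0,\infty]$, however,
$$\boldsymbol d_\lambda^{(J)}\le C_q\,\omega\Big(\frac J{\sqrt n}\Big)+\frac{\log n}\lambda .$$

*Proof.* Both final states are uniform on the points $\zeta(k,c)$. Under a bicausal plan, $y$ is uniform given $x$, and $l$ is uniform given $(x,y)$. The final states coincide only if $c_x(l)=c_y(l)$, and this event has probability $1/q$. The first assertion follows.

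By (2.5) it remains to consider $\lambda=\infty$. Let $G\le d$ be as in Remark 2.3 and decompose
$$G(x,k;y,l)=m(x,y)+\beta(x,k;y)+\gamma(x;y,l).$$
Here $m$ is the average of $G$ over $k$ and $l$, while $\beta$ and $\gamma$ are the increments at stage three. We have $\mathbb E\,m=w_\infty(M)$. The matrices $\beta$ and $\gamma$ arise from $G$ by multiplications from the left and the right, so they have rank at most $J+2$.

Fix $(x,y)$ with $m=m(x,y)\ge0$, and write $\mathbb E_k$ for the average over $k\in[N]$. Averaging $G\le1$ gives
$$m\le1,\qquad m+\beta\le1,\qquad m+\gamma\le1 .$$
Let $\hat\beta:=\chi(\beta)-\chi(-\beta)$ be the truncation of $\beta$ to $[-1,1]$, and define $\hat\gamma$ likewise. Since $\beta,\gamma\le1$, truncation only increases them. Thus $\mathbb E_k\hat\beta(k)\ge0$ and $\mathbb E_k\hat\gamma(k)\ge0$.

Suppose that $c_x(k)=c_y(k)$. The leaves $(x,k)$ and $(y,k)$ then have distance zero, so $m+\beta(k)+\gamma(k)\le0$. This inequality survives truncation: if one of the two increments is raised to $-1$, the remaining two terms sum to at most $1$.

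With $s_k:=q\,\mathbf 1_{\{c_x(k)=c_y(k)\}}-1$ we obtain
$$0\ge\mathbb E_k(1+s_k)\big(m+\hat\beta(k)+\hat\gamma(k)\big)\ge m+\mathbb E_k\,s_k\big(m+\hat\beta(k)+\hat\gamma(k)\big).$$
Consequently
$$m(x,y)\le|\mathbb E_k s_k|+|\mathbb E_k s_k\hat\beta(k)|+|\mathbb E_k s_k\hat\gamma(k)|, \tag{3.2}$$
and this holds trivially if $m(x,y)<0$.

Now fix $x$ and $v$, and average over $j$. Apply Lemma 3.1 with $a_k=c_x(k)-v$ to the constant matrix $1$ and to the two matrices $\pm\beta(x,k;(j,v))$. This bounds the averages of the first two terms in (3.2) by $C_q\,\omega((J+2)/N)$. For the third term fix $y$ and $u$, and average over $i$. Hence
$$w_\infty(M)=\mathbb E\,m\le C_q\,\omega\big((J+2)/N\big)\le C_q\,\omega(J/\sqrt n).\qquad∎$$

**Corollary 3.3 (Real-valued trees).** For $n=2N^2$, $N\ge2$, there are real-valued trees with $n$ leaves, height $O(\log n)$ and the same law, such that the $\ell^1$-distance of paths is at most $1$ and
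$$\boldsymbol d\ge\tfrac18,\qquad\boldsymbol d_\lambda^{(J)}\le C\,\omega(J/\sqrt n)+\frac{\log n}\lambda\qquad\text{for all }J\ge1,\ \lambda\in(0,\infty].$$

*Proof.* Let $\ell:=\lceil16\log(2N)\rceil$. Two random words in $\{0,1\}^\ell$ differ in fewer than $\ell/4$ places with probability at most $e^{-\ell/8}\le(2N)^{-2}$. Hence there are $2N$ words with mutual Hamming distances at least $\ell/4$.

Divide these words by $\ell$ and use them as the points $\zeta(k,c)$, so that $q=2$ and $\kappa=1/4$. Display their coordinates at the stages $3,\dots,\ell+2$. There is no branching after stage three, so neither the bicausal plans nor the space $\mathcal M$ change. ∎

**Remark 3.4.** The distance matrix in Corollary 3.3 has rank $O(\log n)$, so the obstruction comes from the filtrations. An arbitrarily small perturbation of the states makes both filtrations the natural ones and changes all values arbitrarily little. Further, the lower bound on $\boldsymbol d$ used only the constraints on the transitions of $\tilde{\mathbb P}$. The same gap therefore occurs for the one-sided, causal problem, whose dual is truncated in [19].

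### 3.3 The fraction one third

For general distances a gap persists up to linear rank, even if $\lambda$ is fixed.

**Theorem 3.5.** For integers $q,n\ge2$ there are trees of height two with $n$ leaves each, and a distance $d\le1$ on their leaves, such that for all $J\ge1$ and $\lambda\in(0,\infty]$
$$\boldsymbol d_\lambda\ge1-\frac1q\qquad\text{and}\qquad\boldsymbol d_\lambda^{(J)}\le\frac13+\frac q\lambda+C_q\,\omega(J/n).$$

*Proof.* The first tree draws $x\in[n]$ uniformly at stage one, and the second draws $y\in[n]$ uniformly at stage two. There is no other branching, so the product is the only bicausal plan.

Take $b$ from Lemma 3.1 with $N=n$. Let $E$ be the set of entries carrying the least frequent color. Put $d(x,y):=1/3$ on $E$ and $d(x,y):=1$ otherwise, and give distinct leaves of the same tree the distance $2/3$. This is a metric, and $\boldsymbol d_\lambda=\mathbb E\,d\ge1-1/q$.

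Let $G$ be as in Remark 2.3 and set $\Delta:=(G-d)^+$. The inequality $u^+\le e^{u-1}$ gives $\mathbb E\Delta\le1/(e\lambda)$. The matrix $F:=\frac32(G-\frac13)$ has rank at most $J+3$, and
$$G\le\tfrac13+\tfrac23\chi(F)+\Delta\quad\text{everywhere},\qquad\tfrac23\chi(F)\le\Delta\quad\text{on }E.$$
Lemma 3.1 yields $\mathbb E\chi(F)\le q\,\mathbb E\big(\mathbf 1_E\chi(F)\big)+C_q\,\omega(J/n)$. It follows that
$$w_\lambda(M)=\mathbb E\,G\le\frac13+\frac{q+1}{e\lambda}+C_q\,\omega(J/n),$$
and thus the assertion. ∎

## 4 Duals of small rank

This section shows that the exponent $1/2$ and the fraction $1/3$ are sharp. We consider plans which satisfy (2.1) approximately when tested against simple matrices. The main step is that composing such a plan with itself gives (2.1) approximately against all bounded matrices, provided the plan is spread out.

### 4.1 Almost bicausal plans

The *factorization norm* of a matrix is
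$$\|F\|_\star:=\min\Big\{\max_x|u_x|\cdot\max_y|v_y|:\ F(x,y)=\langle u_x,v_y\rangle\Big\},$$
where $u_x$ and $v_y$ are Euclidean vectors. It does not increase if rows or columns are deleted, repeated or averaged. If $|F|\le1$ and every row has at most $A$ nonzero entries, then $\|F\|_\star\le\sqrt A$: take the rows for $u_x$ and unit vectors for $v_y$. The same holds for columns.

**Definition 4.1 (Defect).** The *defect* of $\pi\in\Pi$ is
$$\sigma(\pi):=\max\{\mathbb E_\pi M:\ M\in\mathcal M,\ \|M\|_\star\le1\}.$$

For $t<s$ and a matrix $F$ on $\mathcal N_s\times\tilde{\mathcal N}_t$ we have $F-\operatorname{proj}_tF\in\mathcal M$. Therefore
$$\Big|\sum_{x,y}\big(\pi(x,y)-p(x\mid x_t)\pi(x_t,y)\big)F(x,y)\Big|\le2\sigma(\pi)\,\|F\|_\star, \tag{4.1}$$
and likewise with the trees interchanged.

**Lemma 4.2 (From defect to rank).** Let $\lambda<\infty$, $0<\varepsilon\le1$ and $\Gamma\ge1$. Suppose that
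$$a\le\mathbb E_\pi d+\tfrac1\lambda I(\pi)+\Gamma\sigma(\pi)\qquad\text{for all }\pi\in\Pi .$$
Then $\boldsymbol d_\lambda^{(J)}\ge a-\varepsilon$ whenever $J\ge64\,T^3\Gamma^2(1+\lambda)/\varepsilon$.

*Proof.* The minimax theorem provides $M\in\mathcal M$ with $\|M\|_\star\le\Gamma$ and $w_\lambda(M)\ge a$. Write $M(x,y)=\langle u_x,v_y\rangle$ with $|u_x||v_y|\le\Gamma$. For independent standard Gaussian vectors $\vartheta_i$ set
$$F(x,y):=\frac1k\sum_{i=1}^k\langle u_x,\vartheta_i\rangle\langle v_y,\vartheta_i\rangle,\qquad k:=\lceil32\,T^2\Gamma^2\lambda/\varepsilon\rceil .$$
Each summand has mean $M(x,y)$. It has the law of $\alpha_1X_1^2+\alpha_2X_2^2$, where $X_1,X_2$ are independent standard normal variables and $|\alpha_1|+|\alpha_2|\le\Gamma$. Since $\mathsf E\,e^{s(X_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, we get
$$\mathsf E\,e^{s(F-M)(x,y)}\le e^{2s^2\Gamma^2/k}\qquad\text{for }|s|\le k/(4\Gamma), \tag{4.2}$$
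where $\mathsf E$ refers to the Gaussian variables.

The operator
$$\mathcal D:=\sum_{t=1}^T\Big[(\operatorname{proj}_t-\operatorname{proj}_{t-1})\,\widetilde{\operatorname{proj}}_{t-1}+\operatorname{proj}_{t-1}(\widetilde{\operatorname{proj}}_t-\widetilde{\operatorname{proj}}_{t-1})\Big]$$
is a projection onto $\mathcal M$, and $\mathcal DF$ has rank at most $2Tk\le J$. Every entry of $\mathcal DF-M=\mathcal D(F-M)$ is $4T$ times a convex combination of entries of $\pm(F-M)$. Jensen's inequality and (4.2) with $s=\pm4T\lambda$ give
$$\mathsf E\,e^{\lambda(\mathcal DF-M)(x,y)}\le e^{\lambda\varepsilon}.$$

Let $f$ and $g$ be the potentials (2.3) for the cost $d-M$. Some realization of $F$ satisfies $\mathbb E\,e^{\lambda(f+g+\mathcal DF-d)}\le e^{\lambda\varepsilon}$. By (2.2), $w_\lambda(\mathcal DF)\ge\mathbb E(f+g)-\varepsilon\ge a-\varepsilon$. ∎

### 4.2 Smoothing by composition

A *weight* at stage $t$ is a matrix $\mu\ge0$ on $\mathcal N_t\times\tilde{\mathcal N}_t$ with positive row and column sums. We extend it symmetrically to $S_t\times S_t$, with value zero on pairs from the same tree. Put
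$$\mu(z):=\sum_w\mu(z,w),\qquad K(z,w):=\frac{\mu(z,w)}{\mu(z)}.$$
The kernel $K$ is reversible and describes a walk which alternates between the trees. For a function $\phi$ of such a walk we write
$$W_\mu[\phi]:=\sum_{Z_0,\dots,Z_k\in S_t}\mu(Z_0)K(Z_0,Z_1)\cdots K(Z_{k-1},Z_k)\,\phi(Z_0,\dots,Z_k).$$
Given $L\ge1$, an ordered pair $(z,w)$ is *heavy* if $K(z,w)>L\,p(w)$. The total weight of the heavy pairs is denoted by $h(\mu)$.

Now let $t<s$, let $\mu'$ be a weight at stage $s$, and let $\mu$ be the weight at stage $t$ obtained by summing over successors. Abbreviate $\bar z:=z_t$. For $z\in S_s$ and $w\in S_t$ let $\mu'(z,w)$ be the sum over the successors of $w$, and define
$$e(z,w):=\mu'(z,w)-p(z\mid\bar z)\,\mu(\bar z,w).$$
We measure this violation of (2.1) by
$$\theta:=\max\Big\{\sum_{z,w}e(z,w)F(z,w):\ |F|\le1,\ \|F\|_\star\le\sqrt{2L}\Big\}. \tag{4.3}$$
Testing with a function of $z$ alone gives
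$$\sum_z|\delta(z)|\le\theta,\qquad\text{where }\ \delta(z):=\mu'(z)-p(z\mid\bar z)\,\mu(\bar z). \tag{4.4}$$

**Lemma 4.3 (Smoothing).** Let $k\in\{2,3\}$, $f\colon S_s\times S_t\to[-1,1]$ and $g\colon S_t\to[-1,1]$. With $\bar f(u,w):=\sum_{z:\,\bar z=u}p(z\mid u)f(z,w)$ it holds that
$$\Big|W_{\mu'}\big[g(\bar Z_1)f(Z_0,\bar Z_k)\big]-W_\mu\big[g(Z_1)\bar f(Z_0,Z_k)\big]\Big|\le7\theta+6h(\mu)+6h(\mu').$$

*Proof.* Let $K'$ and $K$ be the kernels of $\mu'$ and $\mu$. Define $U(z,w):=\mathbf 1_{\{\bar z=w\}}$ and $D:=K'U-UK$. Then
$$e^\sharp(z,w):=\mu'(z)D(z,w)=\mu'(z,w)-\mu'(z)K(\bar z,w)=e(z,w)-\delta(z)K(\bar z,w).$$
The last expression and (4.4) show that $|\sum e^\sharp F|\le2\theta$ for every $F$ admitted in (4.3). The preceding expression shows that $|e^\sharp|$ has row sums at most $2\mu'(z)$ and column sums at most $2\mu(w)$.

Regard $g$ as a diagonal matrix at either stage, so that $gU=Ug$. Telescoping gives
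$$\begin{aligned}
K'gK'U-UKgK&=K'gD+DgK,\\
K'gK'^2U-UKgK^2&=K'gK'D+K'gDK+DgK^2 .
\end{aligned}$$
Multiply the entry $(z,w)$ by $\mu'(z)f(z,w)$ and sum. By (4.4), the left sides give the differences in the assertion up to an error $\theta$. By reversibility, the five terms on the right give $\sum e^\sharp F$, where $F$ is, in turn,
$$gK'f,\qquad fK^\top g,\qquad K'gK'f,\qquad gK'fK^\top,\qquad f(K^\top)^2g .$$
Each of these has the form $g_0K'B$ or $BK^\top g_0$ with $|B|\le1$ and $g_0\in\{g,1\}$.

In the first case write $K'=K_0+K_1$, where $K_1$ is the restriction to the heavy pairs. Then
$$(K_0B)(z,w)=\sum_v\frac{K_0(z,v)}{\sqrt{p(v)}}\cdot\sqrt{p(v)}\,B(v,w)$$
is an inner product of vectors with squared lengths at most $L$ and $2$. Hence $g_0K_0B$ is admitted in (4.3) and contributes at most $2\theta$. The bound on the row sums of $|e^\sharp|$ shows that $g_0K_1B$ contributes at most $2h(\mu')$.

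The second case is the same with columns and $h(\mu)$. There are at most three terms for each $k$, and the assertion follows. ∎

### 4.3 Fixed regularization

**Theorem 4.4 (One third at bounded rank).** Let $\lambda<\infty$ and $0<\varepsilon\le1$. For all trees of height $T$ with $d\le1$,
$$\boldsymbol d_\lambda^{(J)}\ge\tfrac13\,\boldsymbol d_\lambda-\varepsilon\qquad\text{whenever}\qquad J\ge\exp\big(CT(1+\lambda)/\varepsilon\big).$$

*Proof.* Define $L$ by $\log L=16T(1+\lambda)/\varepsilon$. By Lemma 4.2 with accuracy $\varepsilon/2$, it suffices to prove
$$\tfrac13\boldsymbol d_\lambda-\tfrac\varepsilon2\le\mathbb E_\pi d+\tfrac1\lambda I(\pi)+14\,T\sqrt L\,\sigma(\pi) \tag{4.5}$$
for all $\pi\in\Pi$. This is clear if $I(\pi)>\lambda$, so assume that $I(\pi)\le\lambda$.

Let $K$ be the kernel of $\pi$ and consider the plan $\hat\pi(x,y):=p(x)K^3(x,y)$. The triangle inequality gives $\mathbb E_{\hat\pi}d\le3\,\mathbb E_\pi d$. The data processing inequality gives $I(\hat\pi)\le I(\pi)$, as in the gluing argument of [4].

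Let $\pi_t$ be the restriction of $\pi$ to stage $t$, and let $\rho_t$ be its density with respect to the product measure. Since $u\log u\ge-1$, we have
$$\pi(\rho_t>L)\,\log L\le\mathbb E_\pi(\log\rho_t)^+\le I(\pi)+1 .$$
Thus $h(\pi_t)\le2(1+\lambda)/\log L$ for every $t$.

Apply Lemma 4.3 with $\mu'=\pi$, $\mu=\pi_{t-1}$, $k=3$ and $g=1$. Take $f=\beta_t^*$ on $\mathcal N_T\times\tilde{\mathcal N}_{t-1}$, $f=\gamma_t^*$ on $\tilde{\mathcal N}_T\times\mathcal N_{t-1}$, and $f=0$ elsewhere. Then $\bar f=0$, and (4.1) gives $\theta\le4\sqrt{2L}\,\sigma(\pi)$. We obtain
$$|\mathbb E_{\hat\pi}(\beta_t^*+\gamma_t^*)|\le40\sqrt L\,\sigma(\pi)+\frac{24(1+\lambda)}{\log L}.$$
Summing over $t$ and using $\boldsymbol d_\lambda=w_\lambda(M^*)$ yields
$$\boldsymbol d_\lambda\le\mathbb E_{\hat\pi}(d-M^*)+\tfrac1\lambda I(\hat\pi)\le3\,\mathbb E_\pi d+\tfrac1\lambda I(\pi)+40\,T\sqrt L\,\sigma(\pi)+\tfrac32\varepsilon .$$
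This implies (4.5). ∎

**Remark 4.5 (Sharpness).** Let $c>1/3$. In Theorem 3.5 choose first $q$ and then $\lambda$ large. This gives $\varepsilon>0$, independent of $n$, such that $\boldsymbol d_\lambda^{(J)}<c\,\boldsymbol d_\lambda-\varepsilon$ for all $1\le J\le\varepsilon n$.

The exponential dependence on $\lambda$ is necessary as well. Take $q=2$, $\kappa=1$ and $\lambda=100\log n$ in Theorem 3.2. The inequality $\boldsymbol d_\lambda^{(J)}\ge\frac13\boldsymbol d_\lambda-\frac1{10}$ then forces $J\ge e^{\lambda/200}/C$.

### 4.4 The square root suffices

We now take $\lambda=\infty$, so that every $V_t$ is a pseudometric. Without the entropy a plan need not be spread out. We shall split off a concentrated part, which can be tested directly. The remainder is spread out, but it gains mass from stage to stage. The following functional accounts for this gain without losing a constant factor at every stage.

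Fix $0<\eta\le1$ and put $\Lambda:=1+\log(2/\eta)$. A weight is *regular* if $\eta\,p(z)\le\mu(z)\le2p(z)$ for all $z$. For a regular weight at stage $t$ define
$$\ell(z):=1+\log\frac{\mu(z)}{\eta\,p(z)}\in[1,\Lambda],$$
$$\Psi_t(\mu):=\tfrac12W_\mu\big[V_t(Z_0,Z_3)\big]+W_\mu\big[\ell(Z_1)V_t(Z_0,Z_2)\big].$$
We write $\langle\mu,V_t\rangle:=\sum_{x\in\mathcal N_t,\,y\in\tilde{\mathcal N}_t}\mu(x,y)V_t(x,y)$.

**Lemma 4.6.** For regular weights the following hold.

(i) $0\le\Psi_t(\mu)\le(3+4\Lambda)\langle\mu,V_t\rangle$.

(ii) If $\nu\ge0$, then $\Psi_t(\mu+\nu)\ge\Psi_t(\mu)+\langle\nu,V_t\rangle$.

(iii) If $\mu'$ at stage $t$ sums to $\mu$ at stage $t-1$ and $\theta$ is given by (4.3), then
$$\Psi_{t-1}(\mu)\le\Psi_t(\mu')+C\Lambda\big(\theta+h(\mu)+h(\mu')\big).$$

*Proof.* Each step of the walk satisfies $W_\mu[V_t(Z_i,Z_{i+1})]=2\langle\mu,V_t\rangle$. The triangle inequality thus gives (i).

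For (ii) extend $V=V_t$ bilinearly to probability vectors and identify nodes with point masses. The extension still satisfies the triangle inequality. With $K_z:=K(z,\cdot)$ we have
$$\Psi_t(\mu)=\sum_{x\in\mathcal N_t,\,y\in\tilde{\mathcal N}_t}\mu(x,y)V(K_x,K_y)+\sum_{z\in S_t}\ell(z)\mu(z)V(K_z,K_z).$$
We differentiate with respect to one entry $\mu(x,y)$. Put $a:=V(y,K_x)$ and $b:=V(x,K_y)$. The derivative of the first sum is
$$V(K_x,K_y)+\sum_{y'}K(x,y')\big(V(y,K_{y'})-V(K_x,K_{y'})\big)+\sum_{x'}K(y,x')\big(V(x,K_{x'})-V(K_y,K_{x'})\big).$$
By the triangle inequality, these three terms are at least $V(x,y)-a-b$, $-a$ and $-b$, respectively.

In the second sum only the terms $z=x$ and $z=y$ vary. The derivative of the former is
$$V(K_x,K_x)+\ell(x)\big(2a-V(K_x,K_x)\big)\ge2a,$$
because $V(K_x,K_x)\le2a$ and $\ell(x)\ge1$. The derivative of the latter is at least $2b$. Altogether $\partial\Psi_t/\partial\mu(x,y)\ge V(x,y)$, and (ii) follows by integration.

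For (iii) recall that the recursion applies to all pairs in $S_{t-1}$. Its centered potentials are functions $\beta,\gamma\colon S_t\times S_{t-1}\to[-1,1]$ with $\bar\beta=\bar\gamma=0$ and
$$V_{t-1}(\bar z,\bar w)+\beta(z,\bar w)+\gamma(w,\bar z)\le V_t(z,w),\qquad z,w\in S_t .$$
Insert $(z,w)=(Z_0,Z_k)$, multiply by $g(\bar Z_1)$ and apply $W_{\mu'}$. We use $(k,g)=(3,1)$ and $(k,g)=(2,\ell/\Lambda)$, where $\ell$ belongs to $\mu$. In both cases the weighted walk is invariant under reversal, so Lemma 4.3 applies to all three terms on the left. It gives
$$W_\mu\big[g(Z_1)V_{t-1}(Z_0,Z_k)\big]\le W_{\mu'}\big[g(\bar Z_1)V_t(Z_0,Z_k)\big]+21\big(\theta+h(\mu)+h(\mu')\big).$$
It remains to replace $\ell(\bar Z_1)$ by $\ell'(Z_1)$, where $\ell'$ belongs to $\mu'$. By $\log u\le u-1$ and (4.4), this costs at most
$$\sum_z\mu'(z)\Big(\log\frac{p(z\mid\bar z)\,\mu(\bar z)}{\mu'(z)}\Big)^+\le\sum_z|\delta(z)|\le\theta.\qquad∎$$

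**Theorem 4.7 (Square root upper bound).** Let $0<\varepsilon\le1$. For all trees of height $T$ with at most $n$ leaves and $d\le1$,
$$\boldsymbol d_\infty^{(J)}\ge\frac{\boldsymbol d}{C\log(2/\varepsilon)}-\varepsilon\qquad\text{whenever}\qquad J\ge C\,T^7\varepsilon^{-4}\sqrt n\,\log n .$$

*Proof.* Fix $\pi\in\Pi$ and $0<\eta\le1$, and put
$$\sigma:=\sigma(\pi),\qquad A:=\sqrt n,\qquad L:=3T\sqrt n/\eta^2 .$$
Call a pair $(x,y)\in\mathcal N_t\times\tilde{\mathcal N}_t$ *large* if $\pi(x,y)\ge\max\{p(x),p(y)\}/A$. Each node belongs to at most $A$ large pairs, and the pair of roots is large.

For a pair of paths let $\tau\in\{1,\dots,T,\infty\}$ be the first stage at which their nodes do not form a large pair. On $\mathcal N_t\times\tilde{\mathcal N}_t$ define
$$\nu_t:=\pi\,\mathbf 1_{\{\tau=t\}},\qquad\mu_t^-:=\eta\,P\otimes\tilde P+\pi\,\mathbf 1_{\{\tau<t\}},\qquad\mu_t:=\mu_t^-+\nu_t .$$
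The weights $\mu_t^-$ and $\mu_t$ are regular, and $\mu_t^-$ sums to $\mu_{t-1}$.

*Step 1: the stages up to $\tau$.* The event $\{\tau\ge t\}$ is determined at stage $t-1$ and contains only large pairs of that stage. Hence $\mathbf 1_{\{\tau\ge t\}}\beta_t^*$ belongs to $\mathcal M$. As a matrix on $\mathcal N_t\times\tilde{\mathcal N}_{t-1}$ it has at most $A$ nonzero entries per row, so its factorization norm is at most $\sqrt A$. The same holds for $\gamma_t^*$, with columns. Summing (2.4) up to $\min\{\tau,T\}$ and integrating gives
$$\boldsymbol d\le\mathbb E_\pi d+\sum_{t=1}^T\langle\nu_t,V_t\rangle+2T\sqrt A\,\sigma. \tag{4.6}$$

*Step 2: the violation of the remainder.* Consider (4.3) for $\mu'=\mu_t^-$ and $\mu=\mu_{t-1}$. The product measure contributes nothing to $e$. Testing $e$ against $F$ therefore amounts to testing the violation of $\pi$ against $F-\mathbf 1_{\{\tau\ge t\}}F$. Apply (4.1) to both terms, and for both orders of the trees. The second term is sparse as in Step 1, so
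$$\theta\le4\big(\sqrt{2L}+\sqrt A\big)\sigma. \tag{4.7}$$

*Step 3: heavy pairs.* Fix a stage $s$. For $1\le t\le s$ let $E_t$ be the set of $(x,y')\in\mathcal N_s\times\tilde{\mathcal N}_t$ with
$$\pi(x_t,y')<p(x_t)/A\qquad\text{and}\qquad\pi(x,y')>2p(x)/A .$$
The set $E_s$ is empty. Each $E_t$ has at most $A$ elements per row, and on $E_t$ we have $p(x\mid x_t)\,\pi(x_t,y')<\frac12\pi(x,y')$. Inequality (4.1) with $F=\mathbf 1_{E_t}$ thus gives $\pi(E_t)\le4\sqrt A\,\sigma$. Define $\tilde E_t$ in the same way with the trees interchanged.

Call a pair $(x,y)$ at stage $s$ *exceptional* if it lies below some $E_t$ or $\tilde E_t$, or if $\min\{p(x),p(y)\}<\eta/(Tn)$. The exceptional pairs have $\pi$-mass at most $2\eta/T+8T\sqrt A\,\sigma$.

Let $(x,y)$ be a pair which is not exceptional and has $\tau=t\le s$. By symmetry we may assume that $\pi(x_t,y_t)<p(x_t)/A$. Then
$$\pi(x,y)\le\pi(x,y_t)\le\frac{2p(x)}A\le\frac{2T\sqrt n}\eta\,p(x)p(y).$$
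For $\mu\in\{\mu_s^-,\mu_s\}$ it follows that $\mu(x,y)\le\eta L\,p(x)p(y)$, and this is also true if $\tau>s$. As $\mu(z)\ge\eta\,p(z)$, only exceptional pairs can be heavy.

On a heavy pair we have $\mu(x,y)>2\eta\,p(x)p(y)$ and hence $\mu(x,y)\le2\pi(x,y)$. Counting both orders of a pair, we conclude that
$$h(\mu_s^-),\ h(\mu_s)\le8\eta/T+32\,T\sqrt A\,\sigma. \tag{4.8}$$

*Step 4: summation.* Lemma 4.6 (ii) and (iii), together with (4.7) and (4.8), give
$$\langle\nu_t,V_t\rangle\le\Psi_t(\mu_t)-\Psi_{t-1}(\mu_{t-1})+C\Lambda\Big(\frac\eta T+\frac{Tn^{1/4}}\eta\,\sigma\Big).$$
By Lemma 4.6 (i) we have $\Psi_0(\mu_0)\ge0$ and $\Psi_T(\mu_T)\le(3+4\Lambda)(\mathbb E_\pi d+\eta)$. Summing over $t$ and inserting in (4.6) yields
$$\frac{\boldsymbol d}{8\Lambda}-C\eta\le\mathbb E_\pi d+\Gamma\sigma(\pi),\qquad\Gamma:=\frac{CT^2n^{1/4}}\eta .$$
This holds for every $\pi\in\Pi$, and it remains true if a nonnegative entropy term is added on the right.

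Apply Lemma 4.2 with parameter $\lambda=(\log n)/\eta$ and accuracy $\eta$, and then (2.5). We obtain
$$\boldsymbol d_\infty^{(J)}\ge\frac{\boldsymbol d}{8\Lambda}-C\eta\qquad\text{for }J\ge C\,T^7\eta^{-4}\sqrt n\log n .$$
The choice $\eta=\varepsilon/C$ completes the proof. ∎

**Corollary 4.8 (The threshold).** Consider trees with at most $n$ leaves, height $O(\log n)$, $d\le1$ and $\boldsymbol d\ge1/8$. For every such pair, a rank $J=O(\sqrt n\log^8n)$ makes $\boldsymbol d_\infty^{(J)}$ larger than a positive absolute constant. For some such pairs, $\boldsymbol d_\infty^{(J)}\to0$ whenever $J=o(\sqrt n)$.

*Proof.* Choose a sufficiently small absolute $\varepsilon$ in Theorem 4.7. The second statement is Corollary 3.3. ∎

## 5 Summary

The martingale dual of the nested distance cannot be reduced to a few potentials. For order one, bounded distances and trees of logarithmic height, the rank needed to detect a nested distance of constant size is $\sqrt n$ in the worst case, up to logarithmic factors. For fixed height and regularization parameter, bounded rank recovers one third of the nested Sinkhorn divergence up to a prescribed additive error. For general distances and a large parameter, any larger fraction needs linear rank.

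Our square root example has large branching, and the example for the fraction one third uses a general metric. We do not know the corresponding thresholds for trees with bounded branching and the $\ell^1$-distance. It is also open whether the logarithmic factor in Theorem 4.7 can be replaced by $3$, and whether the exponential dependence on $T$ in Theorem 4.4 is necessary.
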